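\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{hyp}[theorem]{Hypothesis}
\newcommand{\R}{\mathbb R}
\newcommand{\D}{\mathcal D}
\newcommand{\cS}{\mathcal S}
\newcommand{\eps}{\varepsilon}
\newcommand{\Var}{\operatorname{Var}}

\title{Optimal Control Problems with State-Dependent Delays and Viscosity Solutions to Hamilton-Jacobi-Bellman Equations on Discontinuous Histories}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Hamilton-Jacobi-Bellman (HJB) equations for control systems with a distributed delay and finitely many state-dependent delays, on the space of bounded right continuous histories. The dynamics are locally Lipschitz and of linear growth, the delays are positive and $C^{1,1}_{\rm loc}$, and the delayed times increase at a positive rate. The Hamiltonian may be discontinuous, and one control may generate several trajectories. For one delay, or for synchronous delays, we prove a comparison theorem at every history, for sub- and supersolutions that are bounded on bounded sets and semicontinuous in time, the present state and the $L^1$ norm of the history. Hence the value function is continuous and is the unique viscosity solution. For general delays the same holds at each history whose $L^1$ modulus of continuity is $o(\delta\log(1/\delta))$ along a sequence, and $o$ cannot be replaced by $O$. For delays without explicit time dependence, comparison holds at all histories and for all such systems if and only if the delays differ by constants.

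\medskip
{\bf Key Words:} Hamilton-Jacobi-Bellman equations; Viscosity solutions; Optimal control; State-dependent delays; Comparison theorem
\end{abstract}

{\bf 2020 AMS Subject Classification:} 34K35; 34K43; 49L20; 49L25.

\section{Introduction}

This paper is concerned with the controlled equation
\begin{equation}\label{state}
\begin{cases}
\dot X(s)=F(\Pi(s,X_s),u(s)),\quad s\in[t,T],\\
X_t=x\in\D,
\end{cases}
\end{equation}
where $X_s(\theta)=X(s+\theta)$ for $\theta\in[-\tau,0]$, and
\[
\Pi(t,x)=\big(t,\,x(0),\,Ax,\,x(-r_1(t,x(0))),\dots,x(-r_m(t,x(0)))\big),\qquad
Ax=\int_{-\tau}^0a(\theta)x(\theta)\,d\theta .
\]
Here $\D$ is the space of bounded right continuous functions from $[-\tau,0]$ to $\R^d$, and $u$ is a measurable function with values in a metric space $U$. The delays $r_i$ depend on time and on the present state. We call $\sigma_i(t,z)=t-r_i(t,z)$ the $i$-th \emph{clock}.

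A \emph{process} from $(t,x)$ is a pair $(u,X)$ satisfying \eqref{state} almost everywhere, with $X$ absolutely continuous on $[t,T]$. The value function is
\begin{equation}\label{value}
V(t,x)=\inf\Big\{\int_t^Tq(\Pi(s,X_s),u(s))\,ds+\phi(X_T):\ (u,X)\text{ is a process from }(t,x)\Big\},
\end{equation}
and its HJB equation reads
\begin{equation}\label{hjb}
\begin{cases}
\partial_tV(t,x)+\cS(V)(t,x)+H(t,x,\nabla_0V(t,x))=0,\quad (t,x)\in[0,T)\times\D,\\
V(T,x)=\phi(x),
\end{cases}
\end{equation}
with
\begin{equation}\label{ham}
H(t,x,p)=\inf_{u\in U}\big[p\cdot F(\Pi(t,x),u)+q(\Pi(t,x),u)\big].
\end{equation}
The shift generator $\cS$ and the gradient $\nabla_0$ in the present state are defined in Section 3.

Zhou \cite{Z} treated one constant delay that enters linearly, through a term $b(s)X(s-\tau)$. He characterized $V$ as the unique viscosity solution among functions with linear growth and a prescribed modulus of continuity. We keep his space and his test functions, and determine how far the characterization extends to \eqref{state}. We assume locally Lipschitz dynamics of linear growth, positive $C^{1,1}_{\rm loc}$ delays, and clocks that advance at a positive rate. Continuity and semicontinuity refer to the norm $\|x\|=|x(0)|+\int_{-\tau}^0|x|$ on uniformly bounded sets. Under these assumptions, which are stated precisely in Section 2, we prove the following.
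\begin{enumerate}
\item[(a)] Suppose that $m=1$, or more generally that the first clock determines the others. Then semicontinuous sub- and supersolutions can be compared at every history in $\D$. No growth rate or modulus of continuity is imposed on them, and $H$ need not be concave in $p$. The value function is the unique viscosity solution, even among discontinuous functions. It is continuous, and for Lipschitz costs it is Lipschitz in $\|\cdot\|$ on uniformly bounded sets (Theorems \ref{comparison} and \ref{unique}). This is so although \eqref{state} may have two solutions for the same control.
\item[(b)] For arbitrary clocks, comparison, uniqueness and continuity hold at each history whose $L^1$ modulus of continuity is $o(\delta\log(1/\delta))$ along a sequence $\delta\downarrow0$. All histories of bounded variation qualify.
\item[(c)] Suppose that the delays do not depend explicitly on time, and that two of them do not differ by a constant. Then, for suitable data, comparison fails at a H\"older continuous history whose $L^1$ modulus is $O(\delta\log(1/\delta))$, and \eqref{hjb} has no continuous viscosity solution (Theorem \ref{sharp}).
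\end{enumerate}

The theory has advanced considerably since \cite{Z}. Plaksin \cite{P1,P2} handled nonlinear dependence on a constant delay, for locally Lipschitz solutions on piecewise continuous histories. For Hamiltonians that are Lipschitz in the supremum norm, viscosity solutions were studied by Zhou \cite{Z2} and Gomoyunov and Plaksin \cite{GP}, and minimax solutions with time-measurable data by Bandini and Keller \cite{BK}. Our notion of semicontinuity is that of \cite{GP}. These results do not cover \eqref{state}. In general, the map $x\mapsto x(-r(t,x(0)))$ is discontinuous on $\D$, and it is not Lipschitz even on compact sets of continuous histories. The resulting loss of uniqueness for delay equations is classical; see \cite{W,R}.

The closest work is that of Jiang, Mendico, Wei, Zeng and Zheng \cite{J}. For one state-dependent delay with an increasing clock, they characterize the value function on \emph{Lipschitz} histories, within a class of locally Lipschitz functionals. Their estimates depend on the Lipschitz constant of the history. Gomoyunov \cite{G} compares continuous sub- and supersolutions by working on a dense family of compact sets of Lipschitz paths, and a density argument is also used in \cite{Z}. Such an argument says nothing about semicontinuous functions at a rough history, and it does not show that a continuous solution exists there. By (c), such a solution can indeed fail to exist.

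The main idea of our proof is to compare two paths at equal readings of the first clock, rather than at equal times. The first delay then reads the same point of the past on both paths, however rough that past is. This change of time is related to the time transformations of Brunner and Maset \cite{BM} for delay equations. To carry it out for viscosity solutions, we first convert the viscosity inequality into an inequality along short Lipschitz arcs. Here we follow the approach of Subbotin \cite{S} and Clarke and Ledyaev \cite{CL}, adapted to paths in \cite{GP}, and combine it with the left maximization principle of \cite{Z}. The use of one-sided continuity and of bounded variation across transversal discontinuities goes back to Bressan's work on ordinary differential equations \cite{B}. Logarithmic thresholds of a similar kind occur for flows of rough vector fields \cite{CD}.

Our results contain the comparison theorem of \cite{Z}, but not all of the later ones. We do not treat general functionals that are Lipschitz in the supremum norm, nor the vanishing or merely $C^1$ delays allowed in \cite{J}. Existence is proved only for the Hamiltonian \eqref{ham}.

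Section 2 contains the hypotheses and the facts we need about \eqref{state}. Section 3 gives the dynamic programming principle (DPP). Existence and uniqueness of viscosity solutions are proved in Sections 4 and 5, and Section 6 shows that the results are sharp.

\section{Preliminary work}

Let $|x|_\D$ be the supremum norm and $\D_M=\{x\in\D:|x|_\D\le M\}$. Elements of $\D$ need not have left limits, and right continuity puts no restriction on $x(0)$. We write $(t_n,x_n)\to(t,x)$ if
\[
t_n\to t,\qquad \|x_n-x\|\to0,\qquad \sup_n|x_n|_\D<\infty .
\]
Unless stated otherwise, continuity and semicontinuity refer to this convergence. A function is \emph{locally bounded} if it is bounded on each $[0,T]\times\D_M$. A \emph{modulus} is a continuous, concave, nondecreasing function $\rho$ on $[0,\infty)$ with $\rho(0)=0$. We always arrange that $\rho(s)\ge s$.

For $x\in\D$, put $\hat x_h(\theta)=x((\theta+h)\wedge0)$ and
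\[
\omega(x,\delta)=\sup_{0<h\le\delta}\|\hat x_h-x\|,\qquad
\D_{\log}=\Big\{x\in\D:\ \liminf_{\delta\downarrow0}\frac{\omega(x,\delta)}{\delta\log(1/\delta)}=0\Big\}.
\]
We always have $\omega(x,\delta)\to0$ as $\delta\downarrow0$, and $\omega(x,\delta)=O(\delta)$ if $x$ has bounded variation. The mean $g_\delta=\delta^{-1}\int_0^\delta\hat x_h\,dh$ is Lipschitz, with derivative $(\hat x_\delta-x)/\delta$. Hence
\begin{equation}\label{mean}
g_\delta(0)=x(0),\quad |g_\delta|_\D\le|x|_\D,\quad \|g_\delta-x\|\le\omega(x,\delta),\quad \Var g_\delta\le\omega(x,\delta)/\delta .
\end{equation}

The first hypothesis is in force throughout the paper.

\begin{hyp}\label{h1}
The matrix-valued kernel $a$ has bounded variation. Each $r_i:\R\times\R^d\to(0,\tau]$ is $C^1$ with locally Lipschitz derivative. The function $\phi:\D\to\R$ is continuous and locally bounded.
\end{hyp}

We write $D\sigma_i=(\partial_t\sigma_i,\nabla\sigma_i)$. The delays are called \emph{synchronous} if, on $[0,T]\times\R^d$,
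\[
\sigma_1(t,z)=\sigma_1(s,z')\quad\Longrightarrow\quad\sigma_i(t,z)=\sigma_i(s,z')\ \text{ for all }i .
\]
This holds if $m=1$, or if all $r_i-r_1$ are constant, or if the delays depend only on time and $\sigma_1$ is strictly increasing.

\begin{hyp}\label{h2}
The maps $F$ and $q$ are Borel. There is $L>0$, and for each $M>0$ there are $L_M,\kappa_M>0$ and a modulus $\rho_M$, such that for all $t,s\in[0,T]$, $x,y\in\D_M$ and $u\in U$, with $e=\Pi(t,x)$ and $e'=\Pi(s,y)$:
\begin{enumerate}
\item[(i)] $|F(e,u)|\le L(1+|x|_\D)$ and $|q(e,u)|\le L_M$;
\item[(ii)] $|F(e,u)-F(e',u)|\le L_M|e-e'|$ and $|q(e,u)-q(e',u)|\le\rho_M(|e-e'|)$;
\item[(iii)] $D\sigma_i(t,x(0))\cdot(1,F(e,u))\ge2\kappa_M$ for all $i$.
\end{enumerate}
\end{hyp}

The comparison theorem uses only the following properties of $H:[0,T]\times\D\times\R^d\to\R$.

\begin{hyp}\label{h3}
With constants and notation as above, for all $p,p'\in\R^d$ and $\lambda\ge0$:
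\begin{enumerate}
\item[(i)] $|H(t,x,p)-H(t,x,p')|\le L(1+|x|_\D)|p-p'|$;
\item[(ii)] $|H(t,x,p)-H(s,y,p)|\le L_M|p||e-e'|+\rho_M(|e-e'|)$;
\item[(iii)] $\lambda\partial_t\sigma_i(t,x(0))+H(t,x,p+\lambda\nabla\sigma_i(t,x(0)))-H(t,x,p)\ge2\kappa_M\lambda$ for all $i$.
\end{enumerate}
\end{hyp}

Hypothesis \ref{h2} implies Hypothesis \ref{h3} for \eqref{ham}, with the same constants. The same is true for Isaacs Hamiltonians built from such data. By (ii), $H(\cdot,\cdot,p)$ is locally bounded.

We shall use two elementary estimates. First, extend $a$ by zero. Then $AX_t=\int a(\xi-t)X(\xi)\,d\xi$, so for every bounded measurable path $X$,
\begin{equation}\label{kernel}
|AX_t-AX_s|\le C\,|t-s|\sup|X| .
\end{equation}
Second, call a function $\alpha$ on an interval $J$ \emph{$c$-increasing}, where $c>0$, if $\alpha(l)-cl$ is nondecreasing. The preimage of an interval $I$ then has length at most $|I|/c$. So for every Borel function $f$,
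\begin{equation}\label{change}
\int_J|f(\alpha(l))|\,dl\le c^{-1}|f|_{L^1(\R)} .
\end{equation}

Given $R>0$, set
\begin{equation}\label{M}
M=(R+2)e^{LT},\qquad\kappa=\kappa_M .
\end{equation}
An \emph{$R$-arc} on $[t,s]\subset[0,T]$ is a function $X:[t-\tau,s]\to\R^d$ with $X_t\in\D_R$ that is Lipschitz on $[t,s]$ and satisfies there, almost everywhere,
\begin{equation}\label{arc}
|\dot X(\xi)|\le L(R+2)e^{L\xi},\qquad \frac{d}{d\xi}\sigma_i(\xi,X(\xi))\ge\kappa\quad(1\le i\le m).
\end{equation}
We allow $s=t$. Integration gives $|X_\xi|_\D+2\le(R+2)e^{L\xi}\le M$. Although $\Pi$ is discontinuous, it behaves well along arcs.

\begin{lemma}\label{arcs}
\begin{enumerate}
\item[(i)] Let $X$ be an $R$-arc ending at $t<T$. Then $\Pi(\xi,Y_\xi)\to\Pi(t,X_t)$ as $\xi\downarrow t$, uniformly over the $R$-arcs $Y$ that extend $X$.
\item[(ii)] Let $X^n$ be $R$-arcs on $[t_n,s_n]$ with $(t_n,X^n_{t_n})\to(t,x)$, where $x\in\D_R$. Along a subsequence, $s_n\to s$ and there is an $R$-arc $X$ on $[t,s]$ with $X_t=x$ such that
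\[
(\xi_n,X^n_{\xi_n})\to(\xi,X_\xi)\quad\text{whenever }[t_n,s_n]\ni\xi_n\to\xi .
\]
Moreover, let $J$ be a compact interval and $c>0$. If $\xi_n:J\to[t_n,s_n]$ are $c$-increasing and converge pointwise to $\xi(\cdot)$, then $\Pi(\xi_n(\cdot),X^n_{\xi_n(\cdot)})\to\Pi(\xi(\cdot),X_{\xi(\cdot)})$ in $L^1(J)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) For $\xi$ close to $t$ we have
\[
\sigma_i(t,X(t))\le\sigma_i(\xi,Y(\xi))\le\sigma_i(t,X(t))+C(\xi-t)<t .
\]
Now use the right continuity of $X$ and \eqref{kernel}.

(ii) Apply the Arzel\`a-Ascoli theorem to $\xi\mapsto X^n((\xi\vee t_n)\wedge s_n)$ and attach the limit to $x$. The integrated form of \eqref{arc} passes to the limit. Extend all paths by zero. Since translation is continuous in $L^1$, we have $X^n\to X$ in $L^1(\R)$. This proves the first assertion. It also gives bounded pointwise convergence on $J$ of the first three components of $\Pi$.

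The functions $\alpha_n=\sigma_i(\xi_n,X^n(\xi_n))$ are $c\kappa$-increasing and converge pointwise to $\alpha=\sigma_i(\xi,X(\xi))$. For $f\in C_c(\R;\R^d)$, \eqref{change} gives
\[
\int_J|X^n(\alpha_n)-X(\alpha)|\le\frac{|X^n-f|_{L^1}+|X-f|_{L^1}}{c\kappa}+\int_J|f(\alpha_n)-f(\alpha)| .
\]
Let $n\to\infty$, and then let $f\to X$ in $L^1$.
\end{proof}

\begin{theorem}\label{ode}
Under Hypothesis \ref{h2}, equation \eqref{state} has at least one solution for every $(t,x)$ and every control. If $x\in\D_R$, every solution is an $R$-arc.
\end{theorem}

\begin{proof}
Gronwall's inequality gives $1+|X_s|_\D\le(1+R)e^{L(s-t)}$ for any solution, and \eqref{arc} follows from Hypothesis \ref{h2}. The map $\Pi$ is continuous on $[0,T]\times C([-\tau,0];\R^d)$ for the supremum norm. So for continuous $x$, Carath\'eodory's existence theorem for retarded equations \cite[Section 2.6]{HV} gives a local solution, which continues to $T$ by the bound above. For general $x$, take solutions starting from the means $g_{1/n}$ in \eqref{mean}. Lemma \ref{arcs}(ii), with $\xi_n$ the identity, allows us to pass to the limit in the integral equation.
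\end{proof}

Uniqueness can fail in Theorem \ref{ode}, even if $m=1$; see Remark \ref{last}.

\section{The DPP for the optimal control problem}

\begin{theorem}\label{dpp}
Under Hypothesis \ref{h2}, $V$ is locally bounded, and $V(t_n,x_n)\to\phi(x)$ whenever $(t_n,x_n)\to(T,x)$. For $t\le s\le T$,
\begin{equation}\label{DPP}
V(t,x)=\inf_{(u,X)}\Big[\int_t^sq(\Pi(\xi,X_\xi),u(\xi))\,d\xi+V(s,X_s)\Big],
\end{equation}
where the infimum is over all processes from $(t,x)$.
\end{theorem}

\begin{proof}
Local boundedness follows from Theorem \ref{ode}. Let $(t_n,x_n)\to(T,x)$, and take $1/n$-optimal processes $(u_n,X^n)$. Their running costs tend to zero, and $(T,X^n_T)\to(T,x)$ by Lemma \ref{arcs}(ii). This gives the second claim. Finally, the processes from $(t,x)$ are exactly the concatenations of a process restricted to $[t,s]$ with an arbitrary process from $(s,X_s)$. Minimizing first over the second piece gives \eqref{DPP}.
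\end{proof}

We use the test functions of \cite{Z}. The class $\Phi$ consists of the functions $\varphi(t,x)=\varphi_0(t,x(0),x)$, with $\varphi_0\in C^1([0,T]\times\R^d\times L^2([-\tau,0];\R^d))$, for which
\[
\cS(\varphi)(t,x)=\lim_{h\downarrow0}\frac{\varphi(t,\hat x_h)-\varphi(t,x)}h
\]
exists on all of $[0,T]\times\D$. We write $\nabla_0\varphi$ for the gradient of $\varphi_0$ in its second variable.

\begin{lemma}\label{chain}
Let $\varphi\in\Phi$, $t<T$, and let $X$ be an $R$-arc on $[t,T]$ with $X_t=x$. As $\delta\downarrow0$,
\[
\varphi(t+\delta,X_{t+\delta})-\varphi(t,x)=\delta\,(\partial_t\varphi+\cS(\varphi))(t,x)+\nabla_0\varphi(t,x)\cdot(X(t+\delta)-x(0))+o(\delta).
\]
\end{lemma}

\begin{proof}
We have $|X_{t+\delta}-\hat x_\delta|_{L^2}=O(\delta^{3/2})$, and $\hat x_\delta\to x$ in $L^2$. Apply the mean value theorem to $\varphi_0$ between $(t,x(0),\hat x_\delta)$ and $(t+\delta,X(t+\delta),X_{t+\delta})$. Then add $\varphi(t,\hat x_\delta)-\varphi(t,x)=\delta\cS(\varphi)(t,x)+o(\delta)$.
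\end{proof}

\section{Viscosity solutions of the HJB equation: Existence theorem}

We begin with an abstract form of the left maximization principle \cite[Lemma 4.1]{Z}, which will be needed in Section 5. See also Peng \cite{Pe} and the ordering principle of Br\'ezis and Browder \cite{BB}.

\begin{lemma}\label{left}
Let $(\mathcal T,\preceq)$ be a preordered set, and let $\Psi:\mathcal T\to\R$ be bounded above. Suppose that every sequence $\mathbf a_0\preceq\mathbf a_1\preceq\cdots$ along which $\Psi$ is nondecreasing has an upper bound $\hat{\mathbf a}$ with $\Psi(\hat{\mathbf a})\ge\lim_k\Psi(\mathbf a_k)$. Then for each $\mathbf a_0$ there is $\hat{\mathbf a}\succeq\mathbf a_0$ such that $\Psi(\hat{\mathbf a})\ge\Psi(\mathbf a_0)$ and $\Psi(\mathbf a)\le\Psi(\hat{\mathbf a})$ for all $\mathbf a\succeq\hat{\mathbf a}$.
\end{lemma}

\begin{proof}
Choose $\mathbf a_{k+1}\succeq\mathbf a_k$ with $\Psi(\mathbf a_{k+1})\ge\Psi(\mathbf a_k)$ and $\Psi(\mathbf a_{k+1})\ge\sup_{\mathbf a\succeq\mathbf a_k}\Psi(\mathbf a)-2^{-k}$. Take an upper bound $\hat{\mathbf a}$ as in the statement. If $\mathbf a\succeq\hat{\mathbf a}$, then $\Psi(\mathbf a)\le\Psi(\hat{\mathbf a})+2^{-k}$ for every $k$.
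\end{proof}

Write $(s,y)\succeq(t,x)$ if $t\le s\le T$ and $y(\theta)=x(s-t+\theta)$ for $-\tau\le\theta<t-s$. For an open set $Q\subset\R^d$, let $\D_{\bar Q}$ be the set of histories with values in $\bar Q$.

\begin{definition}\label{def}
A bounded upper semicontinuous function $W$ on $[0,T]\times\D_M$ is a \emph{viscosity subsolution of \eqref{hjb} on $\D_M$} if $W(T,\cdot)\le\phi$ and the following holds. Let $Q\subset\{|z|<M\}$ be open, $\varphi\in\Phi$, and $(t,x)\in[0,T)\times\D_{\bar Q}$ with $x(0)\in Q$. If
\[
(W-\varphi)(t,x)=\max\{(W-\varphi)(s,y):\ (s,y)\succeq(t,x),\ y\in\D_{\bar Q}\},
\]
then
\[
\partial_t\varphi(t,x)+\cS(\varphi)(t,x)+H(t,x,\nabla_0\varphi(t,x))\ge0 .
\]
\emph{Supersolutions} are defined in the same way, with lower semicontinuity, a minimum, and both inequalities reversed.

For a locally bounded $w:[0,T]\times\D\to\R$, let $w^M$ and $w_M$ be the upper and lower semicontinuous envelopes of its restriction to the metric space $[0,T]\times(\D_M,\|\cdot\|)$. We call $w$ a \emph{viscosity solution} if, for every $M$, $w^M$ is a subsolution and $w_M$ is a supersolution on $\D_M$.
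\end{definition}

\begin{remark}
For continuous functions this is \cite[Definition 4.2]{Z}. The use of envelopes is standard; see \cite{BP}. The problem in \cite{Z} satisfies our hypotheses with $m=1$, $r_1\equiv\tau$ and $\kappa_M=1/2$. Conditions (5.1) and (5.2) of that paper imply local boundedness and continuity in our sense. Thus \cite[Theorem 5.1]{Z} is a special case of Theorem \ref{comparison} below.
\end{remark}

\begin{theorem}\label{exist}
Under Hypothesis \ref{h2}, the value function is a viscosity solution of \eqref{hjb}, \eqref{ham}.
\end{theorem}

\begin{proof}
Fix $R>0$, and let $W$ be $V^R$ or $V_R$. The terminal condition follows from Theorem \ref{dpp}. Let $Q$, $\varphi$ and $(t,x)$ be as in Definition \ref{def} on $\D_R$, with a maximum if $W=V^R$ and a minimum if $W=V_R$. Put $p=\nabla_0\varphi(t,x)$. Choose $(t_n,x_n)\to(t,x)$ with $x_n\in\D_R$ and $V(t_n,x_n)\to W(t,x)$.

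Let $(u_n,X^n)$ be any processes from $(t_n,x_n)$. Along a subsequence, $X^n$ converges to an $R$-arc $X$ as in Lemma \ref{arcs}(ii). For small $\delta$ and large $n$, $X^n$ stays in $Q$ on $[t_n,t+\delta]$. Hence $X^n_{t+\delta}\in\D_R$ and $X_{t+\delta}\in\D_{\bar Q}$. By Hypothesis \ref{h2}(ii) and both parts of Lemma \ref{arcs},
\begin{equation}\label{freeze}
\begin{split}
\int_{t_n}^{t+\delta}q(\Pi(\xi,X^n_\xi),u_n(\xi))\,d\xi&+p\cdot(X^n(t+\delta)-x_n(0))\\
&=\int_{t_n}^{t+\delta}(q+p\cdot F)(\Pi(t,x),u_n(\xi))\,d\xi+\eps_n(\delta),
\end{split}
\end{equation}
where $\limsup_n|\eps_n(\delta)|=o(\delta)$.

If $W=V^R$, take $u_n\equiv u\in U$. From \eqref{DPP} and \eqref{freeze},
\[
W(t,x)\le W(t+\delta,X_{t+\delta})-p\cdot(X(t+\delta)-x(0))+\delta\,(q+p\cdot F)(\Pi(t,x),u)+o(\delta).
\]
The maximum property and Lemma \ref{chain} give $(\partial_t\varphi+\cS(\varphi))(t,x)+(q+p\cdot F)(\Pi(t,x),u)\ge0$. Taking the infimum over $u$ proves the subsolution inequality.

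If $W=V_R$, take $1/n$-optimal processes. The cost of the $n$-th process after time $t+\delta$ is at least $V(t+\delta,X^n_{t+\delta})$, and the last integrand in \eqref{freeze} is at least $H(t,x,p)$. Hence
\[
W(t,x)\ge W(t+\delta,X_{t+\delta})-p\cdot(X(t+\delta)-x(0))+\delta H(t,x,p)+o(\delta).
\]
The minimum property and Lemma \ref{chain} give the supersolution inequality.
\end{proof}

\section{Viscosity solutions of the HJB equation: Uniqueness theorem}

Set $\mathcal G=\D$ if the delays are synchronous, and $\mathcal G=\D_{\log}$ otherwise. The following comparison theorem is our main result.

\begin{theorem}\label{comparison}
Assume Hypotheses \ref{h1} and \ref{h3}. Let $R>0$ and $M=(R+2)e^{LT}$. Let $W_1$ be a viscosity subsolution and $W_2$ a viscosity supersolution of \eqref{hjb} on $\D_M$. Then
\[
W_1(t,x)\le W_2(t,x)\qquad\text{for all }t\in[0,T],\ x\in\D_R\cap\mathcal G .
\]
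If the delays are synchronous, $\rho_M$ is linear, and $\phi$ is Lipschitz for $\|\cdot\|$ on $\D_M$, then
\begin{equation}\label{lip}
W_1(t,x)-W_2(t,y)\le C\|x-y\|\qquad\text{for all }t\in[0,T],\ x,y\in\D_R,
\end{equation}
where $C$ depends only on $R$ and the data.
\end{theorem}

It yields the characterization of the value function.

\begin{theorem}\label{unique}
Assume Hypotheses \ref{h1} and \ref{h2}. Then $V$ is continuous at every point of $[0,T]\times\mathcal G$, and every viscosity solution of \eqref{hjb}, \eqref{ham} equals $V$ on that set. In particular, for synchronous delays, $V$ is continuous on $[0,T]\times\D$ and is the unique viscosity solution. If in this case each $\rho_M$ is linear and $\phi$ is Lipschitz for $\|\cdot\|$ on each $\D_M$, then $|V(t,x)-V(t,y)|\le C_R\|x-y\|$ for $x,y\in\D_R$.
\end{theorem}

\begin{proof}
Let $w$ be a viscosity solution, $x\in\mathcal G$ and $R>|x|_\D$. By Theorems \ref{exist} and \ref{comparison}, at $(t,x)$ we have
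\[
w\le w^M\le V_M\le V\le V^M\le w_M\le w .
\]
Since $M$ can be arbitrarily large, this proves both uniqueness and continuity. The last claim is \eqref{lip} with $W_1=V^M$ and $W_2=V_M$.
\end{proof}

For the rest of this section we assume Hypothesis \ref{h3} and fix $R,M,\kappa$ as in \eqref{M}. We write $\sigma=\sigma_1$ and $\rho=\rho_M$, and ``arc'' means $R$-arc. The proof of Theorem \ref{comparison} rests on two lemmas.

\begin{lemma}\label{step}
Let $W$ be a subsolution on $\D_M$, let $X$ be an arc ending at $t_0<T$, and let $p\in\R^d$ and $\eps>0$. For every sufficiently small $\delta>0$, $X$ extends to an arc ending at some $t_1>t_0$ such that $\sigma(t_1,X(t_1))=\sigma(t_0,X(t_0))+\delta$ and
\begin{equation}\label{stepineq}
W(t_1,X_{t_1})-W(t_0,X_{t_0})\ge p\cdot(X(t_1)-X(t_0))-(H(t_0,X_{t_0},p)+\eps)(t_1-t_0).
\end{equation}
For a supersolution the same holds with $\le$ in place of $\ge$ and $-\eps$ in place of $\eps$.
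\end{lemma}

\begin{proof}
If $W$ is a supersolution, then $-W$ is a subsolution for the terminal value $-\phi$ and the Hamiltonian $-H(t,x,-p)$, which also satisfies Hypothesis \ref{h3}. So we consider only subsolutions.

\emph{Step 1. Localization.} Put $x=X_{t_0}$, $z_0=x(0)$, $H_0=H(t_0,x,p)$, $R_0=|x|_\D+1$ and $Q=\{|z|<R_0\}$. Put $\Lambda=L(1+R_0)$, so that $\Lambda\le L(R+2)e^{Lt_0}$, and
\[
K=\{v\in\R^d:\ |v|\le\Lambda,\ D\sigma_i(t_0,z_0)\cdot(1,v)\ge3\kappa/2\text{ for all }i\}.
\]
Choose $0<\eta<\min\{1,\tau,T-t_0\}$ so that, for $t_0\le t\le t_0+\eta$ and $|z-z_0|\le\eta$,
\begin{equation}\label{eta}
\sigma_i(t,z)<t_0,\qquad(1+\Lambda)|D\sigma_i(t,z)-D\sigma_i(t_0,z_0)|\le\kappa/2 .
\end{equation}
Let $\mathcal N$ be the set of $(t,y)\succeq(t_0,x)$ with $y\in\D_{R_0}$, $t\le t_0+\eta$ and $|y(0)-z_0|\le\eta$. For $(t,y)\in\mathcal N$, Hypothesis \ref{h3}(i),(iii) and \eqref{eta} show that the gradient of $H(t,y,\cdot)$ lies in the compact convex set $K$ wherever it exists. So $K\ne\emptyset$, and by mollification
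\begin{equation}\label{support}
H(t,y,p+\zeta)\le H(t,y,p)+\max_{v\in K}v\cdot\zeta,\qquad\zeta\in\R^d .
\end{equation}
On $\mathcal N$ we have $y(-r_i(t,y(0)))=x(\sigma_i(t,y(0))-t_0)$. By \eqref{kernel} and the right continuity of $x$, we may decrease $\eta$ so that
\begin{equation}\label{right}
H(t,y,p)\le H_0+\eps/2\quad\text{if }(t,y)\in\mathcal N\text{ and }\sigma_i(t,y(0))\ge\sigma_i(t_0,z_0)\text{ for all }i .
\end{equation}
Fix $\delta>0$ with $(1+\Lambda)\delta/\kappa\le\eta/2$, and put $\ell_1=\sigma(t_0,z_0)+\delta$.

\emph{Step 2. Left maximization.} Let $\mathcal T$ be the set of triples $(t,Y,\gamma)$ with $t_0\le t\le t_0+\delta/\kappa$ such that:
\begin{itemize}
\item $Y:[t_0-\tau,t]\to\bar Q$ is right continuous and equals $X$ on $[t_0-\tau,t_0)$;
\item $\gamma:[t_0,t]\to\R^d$ is Lipschitz, $\gamma(t_0)=z_0$, $\dot\gamma\in K$ a.e., and $\sigma(t,\gamma(t))\le\ell_1$.
\end{itemize}
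By \eqref{eta}, each such $\gamma$ extends $X$ to an arc. We write $(t,Y,\gamma)\preceq(t',Y',\gamma')$ if $t\le t'$, $Y'=Y$ on $[t_0-\tau,t)$, and $\gamma'$ extends $\gamma$. Put $B=4\sup_{[0,T]\times\D_M}|H(\cdot,\cdot,p)|$ and $b_n(t)=Bn^{-1/2}(1-e^{-\sqrt n(t-t_0)})$. Define
\[
\begin{split}
\Psi_n(t,Y,\gamma)={}&W(t,Y_t)-p\cdot(Y(t)-z_0)+(H_0+\eps)(t-t_0)+b_n(t)\\
&-n^2|Y(t)-\gamma(t)|^2-n\int_{t_0}^t|Y-\gamma|^2 .
\end{split}
\]

Consider an increasing sequence $(t^k,Y^k,\gamma^k)$ in $\mathcal T$, with $t^k\uparrow t$. It determines $\gamma$ on $[t_0,t]$ and a right continuous $Y$ on $[t_0-\tau,t)$. Let $Y(t)$ be a limit point of $Y^k(t^k)$. Then $(t,Y,\gamma)$ is an upper bound, and $(t^k,Y^k_{t^k})\to(t,Y_t)$ along a subsequence. Since $W$ is upper semicontinuous, Lemma \ref{left} applies to $\Psi_n$.

Start from the triple with $t=t_0$ and $Y(t_0)=z_0$. We obtain a triple $(\hat t,\hat Y,\hat\gamma)$, depending on $n$, that maximizes $\Psi_n$ among its successors and satisfies
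\begin{equation}\label{good0}
\Psi_n(\hat t,\hat Y,\hat\gamma)\ge W(t_0,x).
\end{equation}
Put $\hat y=\hat Y_{\hat t}$ and $\hat z=\hat\gamma(\hat t)$. By \eqref{good0}, with $C$ independent of $n$,
\begin{equation}\label{pen}
n^2|\hat y(0)-\hat z|^2+n\int_{t_0}^{\hat t}|\hat Y-\hat\gamma|^2\le C .
\end{equation}
So for large $n$ we have $(\hat t,\hat y)\in\mathcal N$ and $\hat y(0)\in Q$. For large $n$ we also have
\begin{equation}\label{Hbound}
H(\hat t,\hat y,p)\le H_0+\eps/2+b_n'(\hat t).
\end{equation}
This is clear if \eqref{right} applies. If it does not, then for some $i$
\[
\kappa(\hat t-t_0)\le\sigma_i(\hat t,\hat z)-\sigma_i(t_0,z_0)\le\sigma_i(\hat t,\hat z)-\sigma_i(\hat t,\hat y(0))\le C/n .
\]
In that case $b_n'(\hat t)\ge B/2$ for large $n$, which again gives \eqref{Hbound}.

\emph{Step 3. For large $n$, $\sigma(\hat t,\hat z)=\ell_1$.} Suppose that $\sigma(\hat t,\hat z)<\ell_1$. Then $\hat t<t_0+\delta/\kappa$. Put $\zeta=2n^2(\hat y(0)-\hat z)$, and let $v$ maximize $v\cdot\zeta$ over $K$. The extension $\gamma(t)=\hat z+(t-\hat t)v$ of $\hat\gamma$ is admissible in $\mathcal T$ up to some time $\hat t+h$, with $0<h\le\tau/2$. Define
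\[
E(y)=\int_{-\tau}^0\Big(1+\frac\theta\tau\Big)|y(\theta)-\hat z|^2d\theta,\qquad
E_0(t)=\int_{\hat t-\tau}^{\hat t}\Big(1+\frac{\xi-t}\tau\Big)_+|\hat Y(\xi)-\hat z|^2d\xi .
\]
The function $E_0$ is $C^1$, and $E\in\Phi$ with $\cS(E)(y)=|y(0)-\hat z|^2-\tau^{-1}\int_{-\tau}^0|y-\hat z|^2$. Moreover,
\[
E(\hat y)=E_0(\hat t),\qquad\cS(E)(\hat y)-E_0'(\hat t)=|\hat y(0)-\hat z|^2 .
\]
Let $(t,y)\succeq(\hat t,\hat y)$ with $y\in\D_{\bar Q}$ and $t\le\hat t+h$. Then $y=Y_t$ for a successor $(t,Y,\gamma)$ of $(\hat t,\hat Y,\hat\gamma)$, and
\[
\int_{\hat t}^t|Y-\gamma|^2\le2\int_{\hat t}^t|Y-\hat z|^2+\Lambda^2(t-\hat t)^3\le4(E(y)-E_0(t))+\Lambda^2h(t-\hat t)^2 .
\]
Consider the function in $\Phi$ given by
\[
\varphi(t,y)=p\cdot y(0)-(H_0+\eps)t-b_n(t)+n^2|y(0)-\hat z-(t-\hat t)v|^2+4n(E(y)-E_0(t))+N(t-\hat t)^2 .
\]
If $N\ge n\Lambda^2h$, maximality gives $(W-\varphi)(t,y)\le(W-\varphi)(\hat t,\hat y)$ at all the points just considered. If $N$ is large, boundedness gives the same inequality for $t\ge\hat t+h$. The subsolution property, \eqref{support}, \eqref{Hbound} and \eqref{pen} now yield
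\[
0\le-H_0-\eps-b_n'(\hat t)-\zeta\cdot v+4n|\hat y(0)-\hat z|^2+H(\hat t,\hat y,p+\zeta)\le-\frac\eps2+\frac{4C}n .
\]
This is impossible for large $n$.

\emph{Step 4. Passage to the limit.} By Lemma \ref{arcs}(ii), the extensions of $X$ by $\hat\gamma$ converge along a subsequence to an arc, again denoted by $X$. It ends at a time $t_1$ with $\sigma(t_1,X(t_1))=\ell_1$. By \eqref{pen}, $(\hat t,\hat y)\to(t_1,X_{t_1})$. Drop the two penalties in \eqref{good0}. Since $b_n(\hat t)\to0$ and $W$ is upper semicontinuous, we obtain \eqref{stepineq}.
\end{proof}

\begin{lemma}\label{advance}
Let $W$ be a subsolution on $\D_M$, let $X$ be an arc ending at $t$, and let $\sigma(t,X(t))\le\ell\le\infty$. Then $X$ extends to an arc ending at some $t'\ge t$ such that $\sigma(t',X(t'))\le\ell$, with equality unless $t'=T$, and
\[
W(t',X_{t'})\ge W(t,X_t)-C(t'-t),\qquad C=1+\sup_{[0,T]\times\D_M}|H(\cdot,\cdot,0)| .
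\]
For a supersolution the same holds with $W(t',X_{t'})\le W(t,X_t)+C(t'-t)$.
\end{lemma}

\begin{proof}
Consider all extensions that satisfy $\sigma(t',X(t'))\le\ell$ and the inequality for $W$. By Lemma \ref{arcs}(ii) and semicontinuity, one of them has maximal $t'$. If $t'<T$ and $\sigma(t',X(t'))<\ell$, then Lemma \ref{step} with $p=0$ and $\eps=1$ gives a longer one.
\end{proof}

\begin{proof}[Proof of Theorem \ref{comparison}]
Both assertions are clear at time $T$. Fix $t_0<T$, $x,y\in\D_R$ and $\eps\in(0,1)$. Below, the positive constants $c$, $C$ and $C_1$ depend only on $R$ and the data. We shall construct a number $\bar\beta>0$ and arcs $X,Y$ on $[t_0,T]$, with $X_{t_0}=x$ and $Y_{t_0}=y$, such that
\begin{equation}\label{target}
W_1(t_0,x)-W_2(t_0,y)\le\phi(X_T)-\phi(Y_T)+C\rho(\bar\beta),\qquad\|X_T-Y_T\|\le C\bar\beta .
\end{equation}
For synchronous delays we shall have
\begin{equation}\label{sync}
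\bar\beta\le C(\eps+\|x-y\|).
\end{equation}
In general, for every Lipschitz $g\in\D_R$ with $g(0)=x(0)$, we shall have
\begin{equation}\label{async}
\bar\beta\le Ce^{C\Var g}(\eps+\|x-y\|+\|x-g\|).
\end{equation}

\emph{Step 1. Alignment of the clocks.} Let $\ell_0=\max\{\sigma(t_0,x(0)),\sigma(t_0,y(0))\}$. Apply Lemma \ref{advance} with $\ell=\ell_0$, to $W_1$ starting from $(t_0,x)$ and to $W_2$ starting from $(t_0,y)$. We get arcs $X$ and $Y$ ending at $t_1$ and $s_1$. By \eqref{arc}, $t_1,s_1\le t_0+C|x(0)-y(0)|$. Hence
\begin{equation}\label{align}
W_1(t_0,x)-W_2(t_0,y)\le W_1(t_1,X_{t_1})-W_2(s_1,Y_{s_1})+C\|x-y\| .
\end{equation}
Put
\[
\beta_0=\eps+\|x-y\|+|(t_1,X(t_1))-(s_1,Y(s_1))|\le\eps+C\|x-y\| .
\]
If $t_1=T$ or $s_1=T$, then $T-t_0\le C\beta_0$. Extending both arcs to $T$ by Lemma \ref{advance} then gives \eqref{target}--\eqref{async} with $\bar\beta=\beta_0$. So in Steps 2--4 we assume that $\sigma(t_1,X(t_1))=\sigma(s_1,Y(s_1))=\ell_0$.

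\emph{Step 2. The auxiliary function and a maximal pair.} A \emph{pair at level} $\ell\ge\ell_0$ consists of two arcs $X,Y$ that extend those of Step 1 and whose first clocks both end at $\ell$. For $l\in[\ell_0,\ell]$, define $t(l)$ and $s(l)$ by
\[
\sigma(t(l),X(t(l)))=\sigma(s(l),Y(s(l)))=l .
\]
These two functions are $\kappa^{-1}$-Lipschitz and $c$-increasing, and $\ell-\ell_0\le T+\tau$. Put
\[
Z_1(l)=(t(l),X(t(l))),\qquad Z_2(l)=(s(l),Y(s(l))),\qquad\Delta=Z_1-Z_2,
\]
\[
\Gamma(l)=|\Pi(t(l),X_{t(l)})-\Pi(s(l),Y_{s(l)})|,\qquad\beta(l)=\beta_0+C_1\int_{\ell_0}^l\Gamma .
\]
Note that $|\Delta|\le\Gamma\le C$. Let $\Theta(\Delta,\beta)=N(|\Delta|/\beta-1)_+^2$ and
\[
\Psi(l)=W_1(t(l),X_{t(l)})-W_2(s(l),Y_{s(l)})-\Theta(\Delta(l),\beta(l))+\int_{\ell_0}^l(\eps+C_1\rho(\Gamma)).
\]
The constant $C_1$ is specified in \eqref{C1} below and does not depend on $N$. We call a pair \emph{good} if
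\[
|\Delta|\le2\beta\ \text{ on }[\ell_0,\ell]\qquad\text{and}\qquad\Psi(\ell)\ge\Psi(\ell_0).
\]
The pair at level $\ell_0$ is good, and $\Theta$ vanishes there. The other terms of $\Psi$ are bounded uniformly over all pairs. We can therefore fix $N$ so large that every good pair satisfies
\begin{equation}\label{strict}
|\Delta(\ell)|<2\beta(\ell).
\end{equation}

There is a good pair of maximal level. To see this, take good pairs whose levels increase to the supremum $\bar\ell$, which we may assume exceeds $\ell_0$. By Lemma \ref{arcs}(ii), a subsequence converges to a pair at level $\bar\ell$. For $l<\bar\ell$, any limit point $\xi$ of $t_n(l)$ satisfies $\sigma(\xi,X(\xi))=l$. So $t_n(l)\to t(l)$, and likewise $s_n(l)\to s(l)$. By the same lemma, the bounded functions $\Gamma_n$ converge to $\Gamma$ in $L^1$ on compact subintervals of $[\ell_0,\bar\ell)$. Thus $\Delta$, $\beta$ and the integral in $\Psi$ pass to the limit. By the semicontinuity of $W_1$ and $W_2$, the limit pair is good. We fix this pair and put $\bar\beta=\beta(\bar\ell)$.

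\emph{Step 3. One arc of the maximal pair reaches $T$.} Suppose that $t(\bar\ell),s(\bar\ell)<T$. Quantities written without an argument are evaluated at $\bar\ell$. The function $\Theta$ is $C^1$ for $\beta>0$. Let $P=\nabla_\Delta\Theta\in\R^{1+d}$. Since $P=0$ unless $|\Delta|>\beta$,
\begin{equation}\label{dbeta}
\partial_\beta\Theta=-|P||\Delta|/\beta\le-|P| .
\end{equation}
Put $\nu_j=D\sigma(Z_j)$ for $j=1,2$, and
\[
\mathbb H_1(p_0,p)=p_0+H(t,X_t,p),\qquad\mathbb H_2(p_0,p)=p_0+H(s,Y_s,p).
\]
By Hypothesis \ref{h3}(iii), the continuous function $\lambda\mapsto\mathbb H_1(P+\lambda\nu_1)$ is $2\kappa$-increasing on $\R$. It therefore has a zero $\lambda$, and
\[
|\lambda|\le|\mathbb H_1(P)|/(2\kappa)\le C(1+|P|).
\]
Also $|\nu_1-\nu_2|\le C\Gamma$. By Hypothesis \ref{h3}(i),(ii) and $\Gamma\le\rho(\Gamma)$,
\begin{equation}\label{C1}
|\mathbb H_2(P+\lambda\nu_2)|=|\mathbb H_2(P+\lambda\nu_2)-\mathbb H_1(P+\lambda\nu_1)|\le\kappa C_1(|P|\Gamma+\rho(\Gamma)).
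\end{equation}
This estimate holds for every vector $P$ and every pair, with one constant $C_1$. That is our choice of $C_1$.

Apply Lemma \ref{step} with tolerance $\kappa\eps/4$ and a common small $\delta$. For $W_1$ and $X$, take $p$ to be the $\R^d$ component of $P+\lambda\nu_1$. For $W_2$ and $Y$, take that of $P+\lambda\nu_2$. We obtain a pair at level $\bar\ell+\delta$. Write $[\,\cdot\,]$ for increments between the levels $\bar\ell$ and $\bar\ell+\delta$. Since $0\le[t],[s]\le\delta/\kappa$, the lemma and \eqref{C1} give
\begin{align*}
[W_1]&\ge(P+\lambda\nu_1)\cdot[Z_1]-\eps\delta/4,\\
{}[W_2]&\le(P+\lambda\nu_2)\cdot[Z_2]+C_1(|P|\Gamma+\rho(\Gamma))\delta+\eps\delta/4 .
\end{align*}
Both clocks advance by $\delta$, so $\nu_j\cdot[Z_j]=\delta+O(\delta^2)$. Hence the terms with $\lambda$ cancel to first order:
\[
[W_1-W_2]\ge P\cdot[\Delta]-C_1(|P|\Gamma+\rho(\Gamma))\delta-\eps\delta/2+o(\delta).
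\]
By Lemma \ref{arcs}(i), $[\beta]=C_1\Gamma\delta+o(\delta)$, and the integral in $\Psi$ increases by $(\eps+C_1\rho(\Gamma))\delta+o(\delta)$. By \eqref{dbeta},
\[
[\Theta]\le P\cdot[\Delta]-C_1|P|\Gamma\delta+o(\delta).
\]
Together these give $[\Psi]\ge\eps\delta/2+o(\delta)$. Also, $\Delta$ is $C$-Lipschitz and $\beta$ is nondecreasing. So by \eqref{strict}, $|\Delta|\le2\beta$ persists on $[\bar\ell,\bar\ell+\delta]$ for small $\delta$. The new pair is then good, which contradicts maximality.

Thus one arc ends at $T$, and the other ends within $2\bar\beta$ of $T$. Extend the latter to $T$ by Lemma \ref{advance}. We claim that, for $\ell_0\le l\le\bar\ell$,
\begin{equation}\label{close}
|X(\xi)-Y(\xi)|\le C\beta(l)\qquad\text{if }t_0\le\xi\le t(l)\vee s(l).
\end{equation}
For $\xi\le t_1\vee s_1$ this follows from Step 1. Otherwise $\xi$ equals $t(l')$ or $s(l')$ for some $l'\le l$, and the Lipschitz bound on arcs gives $|X(\xi)-Y(\xi)|\le C|\Delta(l')|\le C\beta(l)$.

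Since $\|x-y\|\le\beta_0$, \eqref{close} gives the second inequality in \eqref{target}. By Jensen's inequality and the concavity of $\rho$, we have $\int_{\ell_0}^{\bar\ell}\rho(\Gamma)\le C\rho(\bar\beta)$. The first inequality in \eqref{target} now follows from \eqref{align}, $\Psi(\ell_0)\le\Psi(\bar\ell)$, Lemma \ref{advance} and the terminal conditions.

\emph{Step 4. Estimate of $\bar\beta$.} Put $\alpha_i=\sigma_i(Z_1)$ and $\tilde\alpha_i=\sigma_i(Z_2)$. These functions are $c$-increasing on $[\ell_0,\bar\ell]$, and $|\alpha_i-\tilde\alpha_i|\le C\beta$. Let $f=|X-Y|$ on $[t_0-\tau,t_0)$ and $f=0$ elsewhere. By \eqref{kernel} and \eqref{close}, almost everywhere,
\begin{equation}\label{gron}
\beta'=C_1\Gamma\le C\beta+C\sum_if(\tilde\alpha_i)+C\sum_i|X(\alpha_i)-X(\tilde\alpha_i)| .
\end{equation}
By \eqref{change}, $\int f(\tilde\alpha_i)\,dl\le C\|x-y\|$. For synchronous delays $\alpha_i=\tilde\alpha_i$, so the last sum vanishes, and Gronwall's inequality gives \eqref{sync}.

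In general, let $G=g(\cdot-t_0)$ on $[t_0-\tau,t_0]$ and $G=X$ on $[t_0,T]$. Then $G$ is Lipschitz, $\int|\dot G|\le\Var g+C$, and $\int|X-G|\le\|x-g\|$. Fix $i$. We have
\[
|X(\alpha_i)-X(\tilde\alpha_i)|\le|X-G|(\alpha_i)+|X-G|(\tilde\alpha_i)+|G(\alpha_i)-G(\tilde\alpha_i)| .
\]
By \eqref{change}, the first two terms on the right have integral at most $C\|x-g\|$. For the third, put $\alpha^-=\alpha_i\wedge\tilde\alpha_i$, $\alpha^+=\alpha_i\vee\tilde\alpha_i$, and
\[
J_\xi=\{l\in[\ell_0,\bar\ell]:\ \alpha^-(l)\le\xi\le\alpha^+(l)\}.
\]
If the compact set $J_\xi$ is nonempty, let $l_\xi$ be its least element. Every $l\in J_\xi$ satisfies
\[
c(l-l_\xi)\le\alpha^-(l)-\alpha^-(l_\xi)\le\xi-\alpha^-(l_\xi)\le C\beta(l_\xi).
\]
As $\beta$ is nondecreasing, it follows that $\int_{J_\xi}\beta^{-1}dl\le C$. By Fubini's theorem,
\[
\int_{\ell_0}^{\bar\ell}\frac{|G(\alpha_i)-G(\tilde\alpha_i)|}\beta\,dl\le\int|\dot G(\xi)|\int_{J_\xi}\frac{dl}{\beta(l)}\,d\xi\le C(1+\Var g).
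\]
So \eqref{gron} has the form $\beta'\le k_1\beta+k_2$, with $k_1,k_2\ge0$ and
\[
\int k_1\le C(1+\Var g),\qquad\int k_2\le C(\|x-y\|+\|x-g\|).
\]
Gronwall's inequality gives \eqref{async}.

\emph{Step 5. Conclusion.} Inequality \eqref{lip} follows from \eqref{target} and \eqref{sync} by letting $\eps\downarrow0$.

Now let $y=x\in\mathcal G$. We choose $\eps_n\to0$ so that the corresponding numbers $\bar\beta_n$ tend to zero. For synchronous delays any sequence will do, by \eqref{sync}. Otherwise, take $\delta_n\to0$ such that $\omega(x,\delta_n)=\eta_n\delta_n\log(1/\delta_n)$ with $\eta_n\to0$. Use $\eps_n=\delta_n$ and $g=g_{\delta_n}$ in \eqref{async}. By \eqref{mean},
\[
\bar\beta_n\le C\delta_n^{1-C\eta_n}\big(1+\eta_n\log(1/\delta_n)\big)\to0 .
\]
Let $X^n,Y^n$ be the corresponding arcs. By Lemma \ref{arcs}(ii), $X^n_T$ converges along a subsequence, and by \eqref{target}, $Y^n_T$ has the same limit. Since $\phi$ is continuous, \eqref{target} gives $W_1(t_0,x)\le W_2(t_0,x)$.
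\end{proof}

\section{Viscosity solutions of the HJB equation: Sharpness theorem}

Suppose that the delays do not depend explicitly on time. If they differ by constants, they are synchronous, and Theorem \ref{comparison} applies at every history. In every other case, after relabeling the delays, the next theorem applies.

\begin{theorem}\label{sharp}
Let $r_i=r_i(z)$ satisfy Hypothesis \ref{h1}, with $r_1-r_2$ not constant, and let $0<\gamma<1$. There are data $F,q,\phi$ satisfying Hypotheses \ref{h1} and \ref{h2}, and a $\gamma$-H\"older history $x$ with $\omega(x,\delta)=O(\delta\log(1/\delta))$, such that:
\begin{enumerate}
\item[(i)] for all large $M$, the subsolution $V^M$ and the supersolution $V_M$ satisfy $V^M(0,x)>V_M(0,x)$;
\item[(ii)] no viscosity solution of \eqref{hjb} is continuous at $(0,x)$, even for the supremum norm.
\end{enumerate}
\end{theorem}

\begin{proof}
We construct Lipschitz histories $x^n$ and $\tilde x^n$, both converging uniformly to $x$, such that
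\begin{equation}\label{gap}
V(0,\tilde x^n)=0,\qquad\liminf_nV(0,x^n)>0 .
\end{equation}
This gives (i). It also gives (ii), because by Theorem \ref{unique} every viscosity solution equals $V$ at Lipschitz histories.

\emph{Step 1. The system.} Choose $z_0$ and a unit vector $\mathbf e$ with $r_1(z_0)\ne r_2(z_0)$ and $\nabla(r_1-r_2)(z_0)\cdot\mathbf e>0$. Put $a_i(y)=r_i(z_0+y\mathbf e)-r_i(z_0)$ for $y\in\R$. Choose $y_*,c_0,K>0$ so that $a_1'-a_2'\ge c_0$ on $[0,y_*]$, and $|\nabla r_i(z)|\le K$ for all $i$ when $|z-z_0|\le2y_*$. Fix
\[
0<t_*<\min\{T,\ Ky_*,\ r_1(z_0),\ r_2(z_0),\ |r_1(z_0)-r_2(z_0)|\}.
\]
Let $\chi(t,z)$ be Lipschitz with values in $[0,1]$. We require $\chi=1$ when $t\le t_*/2$ and $|z-z_0|\le y_*$, and $\chi=0$ when $t\ge t_*$ or $|z-z_0|\ge2y_*$. Let $U$ be a single point, $q=0$ and $\phi(x)=(x(0)-z_0)\cdot\mathbf e$. The state equation is
\begin{equation}\label{example}
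\dot X(t)=\frac{\chi(t,X(t))}{2K}\min\big\{1,\,|X(t-r_1(X(t)))-X(t-r_2(X(t)))|\big\}\,\mathbf e .
\end{equation}
All clocks advance at rates in $[1/2,3/2]$, and Hypothesis \ref{h2} holds.

\emph{Step 2. The history.} Put
\[
N=1/\gamma,\qquad\mu_k=k^{-N},\qquad\xi_k=\sum_{j>k}\mu_j,\qquad c=\frac{c_0}{3K},\qquad B=\frac{8N}c .
\]
Choose an even $k_0\ge B$ such that $\xi_{k_0}\le t_*/8$, and $\mu_k/\mu_{k+1}\le1+2N/k\le2$ for all $k\ge k_0$. For $k\ge k_0$, let $h(\xi_k)=B/k$ if $k$ is odd and $h(\xi_k)=0$ if $k$ is even. Interpolate linearly, and set $h=0$ outside $(0,\xi_{k_0})$. Then $0\le h\le1$. Define
\[
x(\theta)=z_0+\big(h(\theta+r_1(z_0))+h(\theta+r_2(z_0))\big)\mathbf e .
\]

The function $h$ is the supremum of nonoverlapping tents. The tent with peak at $\xi_k$ has height $B\mu_k^\gamma$, and its two sides have lengths in $[\mu_k/2,\mu_k]$. So each tent, and hence $h$, has $\gamma$-H\"older seminorm at most $2B$. Summing the $L^1$ moduli of the tents gives
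\[
\omega(x,\delta)\le C\sum_kk^{-1}\min\{\delta,k^{-N}\}=O(\delta\log(1/\delta)).
\]

For even $n>k_0$, define $\tilde x^n$ like $x$, with $h_n=h1_{[\xi_n,\infty)}$ in place of $h$. Put $x^n=\tilde x^n+y_n\mathbf e$, where $y_n=\mu_n/(4c_0)$. Both sequences are Lipschitz and converge uniformly to $x$. By the choice of $t_*$,
\begin{equation}\label{read}
\tilde x^n(\xi-r_i(z_0))=z_0+h_n(\xi)\mathbf e\qquad(0\le\xi\le t_*,\ i=1,2).
\end{equation}
Hence $X\equiv z_0$ on $[0,T]$ solves \eqref{example} from $\tilde x^n$. Since $X\cdot\mathbf e$ is nondecreasing on $[0,T]$ for every solution, $V(0,\tilde x^n)=0$.

\emph{Step 3. Solutions from $x^n$.} Since $\mu_n/\xi_n\to0$, for large $n$ we have $y_n\le y_*/2$ and $Ky_n\le\xi_n$. Any solution from $x^n$ has the form $X(t)=z_0+y(t)\mathbf e$ for $t\ge0$, with $y$ nondecreasing and $y_n\le y\le y_*$. Put
\[
\alpha=t-a_1(y),\qquad w=a_1(y)-a_2(y).
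\]
The first two clocks read $\alpha-r_1(z_0)$ and $\alpha+w-r_2(z_0)$. At $t=0$ we have $|\alpha|\le\xi_n$ and $w\ge\mu_n/4$. Since $1/2\le\dot\alpha\le3/2$, the function $\alpha$ passes through $[\xi_n,\xi_{k_0}]$ by time $t_*/2$. Regard $w$ as a function of $\alpha$ on that interval. It is nondecreasing and Lipschitz. By \eqref{example} and \eqref{read},
\[
\frac{dw}{d\alpha}\ge c\,|h(\alpha+w)-h(\alpha)|\qquad\text{for a.e. $\alpha$ with }\alpha+w\le t_* .
\]

We claim that $w(\xi_k)\ge\mu_k/4$ for $k_0\le k\le n$. This holds for $k=n$. Suppose that it holds for $k+1$ and fails for $k$. Then $\mu_{k+1}/4\le w\le\mu_{k+1}/2$ on $[\xi_{k+1},\xi_k]$. This interval has length $\mu_{k+1}$, and $h$ is affine on it, with slope at least $B/(2k\mu_{k+1})$ in absolute value. For $\alpha$ in its first half, $\alpha+w$ also lies in the interval, so $|h(\alpha+w)-h(\alpha)|\ge B/(8k)$. Therefore
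\[
w(\xi_k)\ge\frac{\mu_{k+1}}4\Big(1+\frac{cB}{4k}\Big)=\frac{\mu_{k+1}}4\Big(1+\frac{2N}k\Big)\ge\frac{\mu_k}4,
\]
a contradiction. This proves the claim. Since $w\le2Ky$, we get $V(0,x^n)\ge\mu_{k_0}/(8K)$, and \eqref{gap} follows.
\end{proof}

\begin{remark}\label{last}
(i) Take $r_1$ constant and $r_2$ nonconstant in this construction. By Lemma \ref{arcs}(ii), solutions from $x^n$ converge along a subsequence to a solution from $x$ with $X(T)\ne z_0$. The constant $z_0$ is a second solution. For $t\le t_*$, the term $X(t-r_1)=x(t-r_1)$ in \eqref{example} is a given function, so we may replace it by a control with values in $U=\R^d$. This yields a system with \emph{one} delay that has two solutions for the same history and the same control. By Theorem \ref{unique}, its value function is nevertheless Lipschitz in the history on each $\D_R$.

(ii) The constant $\kappa_M$ in Hypothesis \ref{h2} cannot be replaced by zero, even for $m=1$. The example is of the classical type discussed in \cite{W,R}. Let $d=1$, $\tau=2$ and $T=1/8$. Let $r:\R\to(0,2]$ be smooth, with $-1\le r'\le0$ and $r(z)=1-z$ for $|z|\le1/2$. Take
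\[
\dot X(t)=-1+\min\{1,|X(t-r(X(t)))|\},\qquad q=0,\qquad\phi(x)=x(0).
\]
The clock is nondecreasing along every solution. Let $x(\theta)=\sqrt{(1+\theta)_+}$ for $\theta<0$, and let $x(0)=z$ be small. Then $\zeta=t+X(t)$ solves $\dot\zeta=\sqrt{\zeta_+}$ with $\zeta(0)=z$. Hence $V(0,x)$ jumps by $T^2/4$ as $z$ crosses zero.
\end{remark}

\begin{thebibliography}{99}

\bibitem{BK} E. Bandini and C. Keller, Path-dependent Hamilton-Jacobi equations with $u$-dependence and time-measurable Hamiltonians, arXiv:2408.02145.

\bibitem{BP} G. Barles and B. Perthame, Discontinuous solutions of deterministic optimal stopping time problems, RAIRO Mod\'el. Math. Anal. Num\'er. 21 (1987), 557--579.

\bibitem{B} A. Bressan, Unique solutions for a class of discontinuous differential equations, Proc. Amer. Math. Soc. 104 (1988), 772--778.

\bibitem{BB} H. Br\'ezis and F. E. Browder, A general principle on ordered sets in nonlinear functional analysis, Adv. Math. 21 (1976), 355--364.

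\bibitem{BM} H. Brunner and S. Maset, Time transformations for state-dependent delay differential equations, Commun. Pure Appl. Anal. 9 (2010), 23--45.

\bibitem{CL} F. H. Clarke and Yu. S. Ledyaev, Mean value inequalities in Hilbert space, Trans. Amer. Math. Soc. 344 (1994), 307--324.

\bibitem{CD} G. Crippa and C. De Lellis, Estimates and regularity results for the DiPerna-Lions flow, J. Reine Angew. Math. 616 (2008), 15--46.

\bibitem{G} M. I. Gomoyunov, Path-dependent Hamilton-Jacobi equations: Uniqueness results for viscosity solutions defined via families of compact sets, arXiv:2604.25305.

\bibitem{GP} M. I. Gomoyunov and A. R. Plaksin, Equivalence of minimax and viscosity solutions of path-dependent Hamilton-Jacobi equations, J. Funct. Anal. 285 (2023), 110155.

\bibitem{HV} J. K. Hale and S. M. Verduyn Lunel, Introduction to Functional Differential Equations, Springer, New York, 1993.

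\bibitem{J} Y. Jiang, C. Mendico, Y. Wei, F. Zeng and Z. Zheng, State-dependent delays in optimal control and Hamilton-Jacobi equations, arXiv:2609.27776.

\bibitem{Pe} S. Peng, Note on viscosity solution of path-dependent PDE and G-martingales, arXiv:1106.1144.

\bibitem{P1} A. Plaksin, Minimax and viscosity solutions of Hamilton-Jacobi-Bellman equations for time-delay systems, J. Optim. Theory Appl. 187 (2020), 22--42.

\bibitem{P2} A. Plaksin, Viscosity solutions of Hamilton-Jacobi-Bellman-Isaacs equations for time-delay systems, SIAM J. Control Optim. 59 (2021), 1951--1972.

\bibitem{R} A. Rezounenko, On the non-uniqueness of continuous solutions to differential equations with a discrete state-dependent delay, arXiv:2604.10265.

\bibitem{S} A. I. Subbotin, Generalized Solutions of First Order PDEs: The Dynamical Optimization Perspective, Birkh\"auser, Boston, 1995.

\bibitem{W} E. Winston, Uniqueness of the zero solution for delay differential equations with state dependence, J. Differential Equations 7 (1970), 395--405.

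\bibitem{Z} J. Zhou, A class of delay optimal control problems and viscosity solutions to associated Hamilton-Jacobi-Bellman equations, arXiv:1507.04112.

\bibitem{Z2} J. Zhou, Viscosity solutions to first order path-dependent Hamilton-Jacobi-Bellman equations in Hilbert space, arXiv:2007.04079.

\end{thebibliography}
\end{document}
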